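# Conditioning Turns Optimal Transport Ambiguity Sets into Rényi Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets of return distributions can arise when an optimal transport ball around the joint empirical distribution is conditioned on a covariate value and the required probability mass vanishes. For any covariate distribution, covariate ground cost and data-driven radius, every nondegenerate limit is a Rényi divergence ball around the true conditional distribution, provided that the latter is atomless. Such a limit is attainable if and only if the transport cost to the covariate value satisfies an extreme value condition. One explicit radius then produces any prescribed Rényi radius. Under the squared Euclidean cost on $\mathbb R^n$, the only finite orders possible at almost every covariate value are $1+2/d$ with $d\in\{1,\dots,n\}$. We also find the limit for shrinking neighborhoods, and sharp moment thresholds for the mean-variance and mean-CVaR portfolio problems.

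## 1. Introduction

We examine what a portfolio manager is protected against when an optimal transport ambiguity set is conditioned on side information. Let $X$ be a covariate and $Y$ a vector of asset returns. Nguyen, Zhang, Wang, Blanchet, Delage and Ye [14] select an allocation $\alpha$ and an auxiliary variable $\beta$ by solving

$$
\min_{\alpha,\beta}\ \sup_{\mathbb Q\in\mathbb B_\rho,\ \mathbb Q(X=x_0)\ge\varepsilon}\ \mathbb E_{\mathbb Q}[\ell(Y,\alpha,\beta)\mid X=x_0], \tag{1}
$$

where $\mathbb B_\rho$ is an optimal transport ball around the empirical distribution of $(X,Y)$. The adversary in (1) acts only through the distribution of $Y$ given $X=x_0$. The distributions available to it form the *conditional ambiguity set*.

If $X$ has no atom at $x_0$, the mass $\varepsilon$ must vanish with the sample size for the model to be local. This raises the question of the paper: *which sets can be limits of the conditional ambiguity set?*

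One might expect a transport ball around the true conditional distribution. We show that the freedom to move returns disappears in every nondegenerate limit. The adversary retains the freedom to choose which samples are carried to $x_0$, and this choice reweights the returns. The only limits it can produce are Rényi balls.

### 1.1. Main Contributions

1. We classify the limits of the conditional ambiguity set and give a necessary and sufficient condition for a nondegenerate limit to exist (Theorem 3.2). No density or smoothness is assumed. We also characterize the radii for which the set shrinks to the true conditional distribution (Proposition 3.3).

2. For Euclidean costs, we show that only finitely many Rényi orders occur at typical covariate values. If the covariate has non-integer local dimension, no choice of radius gives a nondegenerate limit (Theorem 3.5).

3. We compute the limit when the conditioning set is a shrinking neighborhood (Theorem 4.1).

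4. For a radius proportional to the smallest feasible one, we identify the limiting portfolio problem (Theorem 5.1). With $d$ continuous covariates and quadratic cost, a finite limit requires moments of order $1+d/2$ for mean-CVaR and of order $2+d$ for mean-variance.

### 1.2. Related Literature

Model (1) extends the type-$\infty$ Wasserstein model of [13]. The analysis in [14] concerns feasibility and conic reformulations at a fixed sample size. Esteban-Pérez and Morales [7] study a closely related trimming model and prove finite-sample guarantees and consistency for suitable parameters. Their asymptotic result concerns the case in which the ambiguity disappears. Xie and Li [16] describe the finite-sample conditional set as a union of transport balls, and Li and Wu [10] treat several data sources. To our knowledge, the nondegenerate limits of these sets have not been determined.

Blanchet et al. [3] represent divergence ambiguity through transport on a lifted space, and Birrell and Ebrahimi [2] combine a divergence with a transport cost. In both works the modeler supplies the divergence. Here it arises from conditioning, and its order is fixed by the covariate distribution and the cost. Worst-case expectations over Rényi balls are well understood [6, 9], and we use their dual formula.

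Two ideas in our proofs are classical. The last step of the classification is the convergence-of-types argument of extreme value theory [5]. The proof of Theorem 3.5 follows the tangent measure method of Marstrand and Preiss [11, 12, 15], and we claim no novelty for its measure-theoretic content.

**Notations.** We write $z^+=\max\{z,0\}$ and $z^-=(-z)^+$, and set $0\cdot\infty=0$. Expectation under a distribution $\mathbb P_0$ is $\mathbb E_0$, and $w\mathbb P_0$ is the measure with density $w\ge0$. The Rényi ball of order $r\in[1,\infty]$ and radius $R$ is

$$
\mathcal R(r,R)=\{w\mathbb P_0:\ \mathbb E_0[w]=1,\ D_r(w)\le R\},
$$

where $D_r(w)=(r-1)^{-1}\log\mathbb E_0[w^r]$ for $1<r<\infty$, $D_1(w)=\mathbb E_0[w\log w]$, and $D_\infty(w)=\log\operatorname{ess\,sup}w$. The proofs are in Appendix A.

## 2. Problem Setup

The samples $(\hat x_i,\hat y_i)$, $i\le N$, are independent draws from a distribution $\mathbb P$ on $\mathbb R^n\times\mathcal Y$, where $\mathcal Y\subseteq\mathbb R^m$ is closed. The ground cost is $\mathbb D_{\mathcal X}(x,x')+\|y-y'\|_2^2$. Here $\mathbb D_{\mathcal X}$ is continuous, symmetric and nonnegative, and it vanishes exactly on the diagonal. The set $\mathbb B_\rho$ consists of the distributions whose optimal transport cost from the empirical distribution is at most $\rho$. Let $\mathcal N_\gamma=\{x:\mathbb D_{\mathcal X}(x,x_0)\le\gamma\}$. As in [14], $\mathcal N_\gamma\times\mathcal Y$ is called the fiber set.

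**Definition 2.1 (Conditional ambiguity set).** Given parameters $(\rho_N,\gamma_N,\varepsilon_N)$, let $\mathcal C_N$ be the set of distributions $\mathbb Q(Y\in\cdot\mid X\in\mathcal N_{\gamma_N})$, where $\mathbb Q\in\mathbb B_{\rho_N}$ and $\mathbb Q(X\in\mathcal N_{\gamma_N})$ is positive and at least $\varepsilon_N$.

We equip distributions on $\mathcal Y$ with the bounded Lipschitz metric, which metrizes weak convergence. For a deterministic closed set $\mathcal C$, we write $\mathcal C_N\to\mathcal C$ if the Hausdorff distance tends to zero in probability.

Let $S=\mathbb D_{\mathcal X}(X,x_0)$ have distribution function $F$ and quantile function $q(t)=\inf\{z:F(z)\ge t\}$.

**Assumption 2.2 (Regularity conditions).**

(i) Support: $F(0)=0<F(z)$ for all $z>0$.

(ii) Localization: the distribution of $Y$ given $S\le z$ converges weakly to some $\mathbb P_0$ as $z\downarrow0$.

This assumption is in force throughout. Suppose that $\mathbb D_{\mathcal X}$ is a power of the Euclidean distance and that the covariate distribution $\mathbb P_X$ is atomless. By the Besicovitch differentiation theorem [11, Chapter 2], the assumption then holds for $\mathbb P_X$-almost every $x_0$, with $\mathbb P_0=\mathbb P(Y\in\cdot\mid X=x_0)$.

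### 2.1. Feasibility condition

Let $\gamma=0$, and let $\hat q$ be the empirical quantile function of the costs $\kappa_i=\mathbb D_{\mathcal X}(\hat x_i,x_0)$. By [14, Proposition 2.5], the smallest feasible radius is

$$
\rho_{\min}(\varepsilon)=\int_0^\varepsilon\hat q(t)\,dt .
$$

A *radius rule* is any sequence $\rho_N$ of functions of the data such that the excess budget $\Delta_N=\rho_N-\rho_{\min}(\varepsilon_N)$ is positive with probability tending to one.

A limit $\mathcal C$ is *degenerate* if it equals $\{\mathbb P_0\}$ or contains every distribution $\mu\ll\mathbb P_0$. In the first case no ambiguity remains. In the second, the adversary can choose any return in the support of $\mathbb P_0$.

### 2.2. Discussion and roadmap

The following heuristic explains the results. Near $x_0$, returns are almost independent of covariates. To give a return $y$ the relative weight $w(y)$, the adversary collects the cheapest fraction $\varepsilon w(y)$ of the samples with that return. The total cost is about $\mathbb E_0[\rho_{\min}(\varepsilon w)]$. Thus the feasibility radius, viewed as a convex function of the mass, generates a divergence. This divergence can stabilize as $\varepsilon\downarrow0$ only if it is invariant under changes of scale, which leaves powers and the logarithm.

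Section 3 makes this precise for $\gamma=0$, Section 4 treats $\gamma>0$, and Section 5 returns to portfolios.

## 3. Limits for Singular Fiber Set

In this section and in Section 5, $\gamma_N=0$ and $\varepsilon_N$ is a deterministic sequence with

$$
\varepsilon_N\to0,\qquad N\varepsilon_N\to\infty,\qquad \varepsilon_{N+1}/\varepsilon_N\to1 .
$$

### 3.1. General ground costs

**Definition 3.1 (Index).** The point $x_0$ has index $s\in(0,\infty]$ if $q(ut)/q(t)\to u^s$ as $t\downarrow0$ for every $u>1$. It has index $0$ if

$$
\lim_{t\downarrow0}\frac{q(ut)-q(t)}{q(2t)-q(t)}=\log_2u\qquad\forall u>0 .
$$

The cases $0<s<\infty$ and $s=0$ are the Weibull and Gumbel domains of attraction for minima of $S$ [5]. The case $s=\infty$ is rapid variation of $q$.

**Theorem 3.2 (Classification of limits).** *Suppose that $\mathbb P_0$ is atomless. Some radius rule gives a nondegenerate limit if and only if $x_0$ has an index $s\in[0,\infty]$. In that case:*

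*(i) Every nondegenerate limit, under any radius rule, equals $\mathcal R(1+s,R)$ for some $R\in(0,\infty)$.*

*(ii) For every $R\in(0,\infty)$, the rule*

$$
\rho_N=e^{-R}\rho_{\min}(e^R\varepsilon_N) \tag{2}
$$

*gives $\mathcal C_N\to\mathcal R(1+s,R)$.*

Rule (2) is computed by sorting the costs $\kappa_i$ and does not require knowledge of $s$.

Every order in $[1,\infty]$ occurs. If $X$ has a density that is continuous and positive at $x_0$, then $\mathbb P(\|X-x_0\|\le h)\sim ch^n$, and Definition 3.1 gives the following cases.

| Ground cost $\mathbb D_{\mathcal X}(x,x')$ | Index | Limit |
|---|---|---|
| $1/\log(e+1/\lVert x-x'\rVert)$ | $0$ | Kullback–Leibler ball |
| $\lVert x-x'\rVert^p$, $p>0$ | $p/n$ | Rényi ball of order $1+p/n$ |
| $\exp(-1/\lVert x-x'\rVert)$ | $\infty$ | CVaR envelope $\{w\le e^R\}$ |

The next result applies whether or not an index exists.

**Proposition 3.3 (Consistency).** *Suppose that $\mathbb P_0$ is not a Dirac measure. A radius rule gives $\mathcal C_N\to\{\mathbb P_0\}$ if and only if, for every $\delta\in(0,1)$,*

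$$
\frac{\varepsilon_N}{\Delta_N}\big[q((1+\delta)\varepsilon_N)-q((1-\delta)\varepsilon_N)\big]\to\infty\quad\text{in probability.}
$$

**Corollary 3.4 (Proportional radius).** *Suppose that $x_0$ has index $s\in(0,\infty)$. If $\rho_N/\rho_{\min}(\varepsilon_N)\to a\in(1,\infty)$ in probability, then*

$$
\mathcal C_N\to\{w\mathbb P_0:\ \mathbb E_0[w]=1,\ \mathbb E_0[w^{1+s}]\le a\}.
$$

*If $\mathbb P_0$ is not a Dirac measure, a radius rule gives $\mathcal C_N\to\{\mathbb P_0\}$ exactly when this ratio tends to $1$ in probability.*

In particular, ambiguity can persist even though both $\rho_N$ and the budget per unit mass $\rho_N/\varepsilon_N$ tend to zero.

### 3.2. Euclidean ground costs

Let $B(x,h)$ denote the closed Euclidean ball.

**Theorem 3.5 (Admissible orders).** *Suppose that $\mathbb D_{\mathcal X}(x,x')=\|x-x'\|_2^p$ and that $\mathbb P_X$ is any atomless distribution on $\mathbb R^n$. For $\mathbb P_X$-almost every $x_0$, if $x_0$ has an index $s$, then*

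$$
\frac ps=\lim_{h\downarrow0}\frac{\log\mathbb P_X(B(x_0,h))}{\log h}\in\{0,1,\dots,n\}.
$$

For $p=2$, the only orders available in Theorem 3.2 at a typical covariate value are therefore

$$
\infty,\quad 3,\quad 2,\quad \tfrac53,\quad\dots,\quad 1+\tfrac2n .
$$

The Kullback–Leibler ball is excluded. The order $1+2/d$ occurs when $X$ has a density on a $d$-dimensional subspace.

For an example with no limit, let $X=\sum_{j\ge1}3^{-j}\xi_j$ be an exponentially weighted sum of independent fair signs. Its local dimension is $\log2/\log3$. If the conditional return distributions are atomless, then at almost every $x_0$ no radius rule has a nondegenerate limit.

## 4. Limits for Nonsingular Conditioning Set

When $\gamma>0$, the adversary can also remove samples from the fiber, and the mass constraint need not bind. The limit therefore involves a free scale factor. Define

$$
\psi(w)=\Big|\int_1^w|u^{1/d}-1|^p\,du\Big|,\qquad w\ge0 .
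$$

**Theorem 4.1 (Shrinking neighborhood).** *Suppose that $\mathbb D_{\mathcal X}(x,x')=\|x-x'\|^p$ for some norm and that $x_0$ has index $p/d\in(0,\infty)$. Let $\gamma_N\to0$ be deterministic, put $\theta_N=F(\gamma_N)$, and assume that*

$$
N\theta_N\to\infty,\qquad \frac{\varepsilon_N}{\theta_N}\to\bar\varepsilon<\infty,\qquad \frac{\rho_N}{\gamma_N\theta_N}\to\bar\rho<\infty\ \text{ in probability}.
$$

*Assume also that $\bar\rho>\psi(\max\{1,\bar\varepsilon\})$, and that $\bar\rho<\psi(0)$ if $\bar\varepsilon=0$. Then*

$$
\mathcal C_N\to\{w\mathbb P_0:\ \mathbb E_0[w]=1,\ \mathbb E_0[\psi(tw)]\le\bar\rho\ \text{ for some }t\ge\bar\varepsilon\}.
$$

The two conditions on $\bar\rho$ play the roles of the conditions $\rho>\rho_{\min}$ and $\rho<\rho_{\max}$ in [14]. For example, let $d=1$, $\bar\varepsilon=0$ and $\bar\rho=a\psi(0)$ with $0<a<1$. The constraint becomes $\min_{t\ge0}\mathbb E_0|tw-1|^{p+1}\le a$. For $p=1$, this is $\mathbb E_0[w^2]\le1/(1-a)$.

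## 5. Implications for Portfolio Allocation

Let $\mathcal Y=\mathbb R^m$, let $\alpha$ range over a compact set $\mathcal A$, and let $\beta\in\mathbb R$. For $\eta\ge0$ and $\tau\in(0,1)$, the two loss functions of [14] are

$$
\begin{aligned}
\text{mean-CVaR }(k=1):&\quad \ell=\beta+\tau^{-1}(-y^\top\alpha-\beta)^+-\eta\,y^\top\alpha,\\
\text{mean-variance }(k=2):&\quad \ell=(y^\top\alpha-\beta)^2-\eta\,y^\top\alpha,
\end{aligned}
$$

where $k$ records the growth in $y$.

We say that the returns have *uniform moments of order $b$* if two conditions hold. First, $\mathbb E\|Y\|_2^b<\infty$. Second, there are $z_0>0$ and a random variable $Z\ge0$ with $\mathbb E Z^b<\infty$ such that $\mathbb P(\|Y\|_2>z\mid X)\le\mathbb P(Z>z)$ for all $z$, almost surely on $\{S\le z_0\}$.

**Theorem 5.1 (Limiting portfolio and moment threshold).** *Suppose that $q(t)\sim ct^s$ as $t\downarrow0$ with $c,s\in(0,\infty)$, and that $\rho_N=a\rho_{\min}(\varepsilon_N)$ with $a>1$. Put $r=1+s$ and $r_*=1+1/s$.*

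*(i) If the returns have uniform moments of order $kr_*$, then the optimal value of (1) converges in probability to*

$$
\min_{\alpha\in\mathcal A,\ \beta\in\mathbb R}\ \inf_{\zeta\in\mathbb R}\ \zeta+a^{1/r}\big\|(\ell(\cdot,\alpha,\beta)-\zeta)^+\big\|_{L^{r_*}(\mathbb P_0)} . \tag{3}
$$

*The distance from any minimizer of (1) to the minimizers of (3) tends to zero in probability.*

*(ii) If the returns have uniform moments of order $k$, but $\mathbb E_0[((Y^\top\alpha)^-)^{kr_*}]=\infty$ for every $\alpha\in\mathcal A$, then the optimal value of (1) tends to $+\infty$ in probability.*

In case (ii), the nominal conditional problem is finite, so the divergence is caused by the robustification. Adding an irrelevant continuous covariate raises the threshold $kr_*$.

The experiments in [14] use five covariates and the squared Euclidean cost. If such covariates have a positive continuous density at $x_0$, the Rényi order is $7/5$. The moment thresholds are then $7/2$ for mean-CVaR and $7$ for mean-variance. Both exceed the tail exponent near $3$ reported for equity returns [8]. This comparison concerns the limit $\varepsilon_N\to0$ with independent samples, and it does not assess performance at the sample sizes used in [14].

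## Appendix A. Proofs of Main Results

We repeatedly use the subsequence criterion: a sequence converges in probability if and only if every subsequence has a further subsequence that converges almost surely to the same limit.

### A.1. Auxiliary results

Let $\xi$ be uniform on $(0,1)$ and independent of $(X,Y)$, and set $U=F(S-)+\xi(F(S)-F(S-))$. Then $U$ is uniform and $S=q(U)$ almost surely. Attach such a variable $U_i$ to each sample. For deterministic $\theta_N\to0$ with $N\theta_N\to\infty$, define measures on $[0,\infty)\times\mathcal Y$ by

$$
\Lambda_N=\frac1{N\theta_N}\sum_{i\le N}\delta_{(U_i/\theta_N,\,\hat y_i)},\qquad \Lambda=\mathrm{Leb}\otimes\mathbb P_0 .
$$

**Lemma A.1 (Local convergence).** *Every subsequence has a further subsequence along which, almost surely,*

$$
\Lambda_N\to\Lambda\ \text{ weakly on }[0,T]\times\mathcal Y\ \text{ for every }T>0. \tag{4}
$$

*Proof.* The distribution of $Y$ given $U\le t$ is a mixture of its distributions given $S<q(t)$ and given $S\le q(t)$. Since $0<q(t)\to0$, it converges to $\mathbb P_0$.

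For bounded continuous $f$, the variable $\int_{u\le T}f(y)\,d\Lambda_N$ thus has mean tending to $T\mathbb E_0[f]$. Its variance is at most $T\|f\|_\infty^2/(N\theta_N)$. Extract a subsequence that converges almost surely for all rational $T$ and all $f$ in a countable convergence-determining class containing $1$. Partitioning $[0,T]$ into short intervals gives (4). ∎

The next lemma is deterministic. Call $g:(0,\infty)\to[-\infty,\infty]$ a *profile* if it is nondecreasing, nonpositive on $(0,1)$ and nonnegative on $(1,\infty)$. It is *regular* if it is finite near $1$. In that case, let $(\underline u,\overline u)$ be the interior of $\{|g|<\infty\}$. Define

$$
\phi(w)=\int_1^wg(u)\,du\in[0,\infty],\qquad I(\sigma)=\mathbb E_0[\phi(w)]+g(\infty)\sigma^\perp(\mathcal Y),
$$

where $\sigma=w\mathbb P_0+\sigma^\perp$ is the Lebesgue decomposition of a finite measure. The function $\phi$ is convex and $\phi(1)=0$.

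A *selection* is a measurable function $v(u,y)\in[0,1]$. Its value at the $i$th atom of $\Lambda_N$ is the fraction $v_i$ of sample $i$ placed on the fiber. Let $\sigma_N(v)$ be the $\mathcal Y$-marginal of $v\Lambda_N$. Given functions $g_N$, set

$$
J_N(v)=\int\big[v\,g_N^+(u)+(1-v)\,g_N^-(u)\big]\,d\Lambda_N .
$$

**Lemma A.2 (Cost of reweighting).** *Assume (4). Let the functions $g_N$ be nondecreasing, nonpositive to the left and nonnegative to the right of points $u_N^\star\to1$. Suppose that they converge pointwise to a profile $g$.*

*(a) If $\sigma_N(v_N)\to\sigma$ weakly, then $I(\sigma)\le\liminf J_N(v_N)$.*

*(b) If $g(\infty)=\infty$ and $J_N(v_N)$ is bounded, then $\{\sigma_N(v_N)\}$ is relatively compact.*

*(c) Let $g$ be regular, $\mathbb E_0[\phi(w)]<\infty$, and $t=\mathbb E_0[w]\in(\underline u,\overline u)$. There are selections such that $\sigma_N(v_N)$ eventually has mass exactly $t$, $\sigma_N(v_N)\to w\mathbb P_0$, and $\limsup J_N(v_N)\le\mathbb E_0[\phi(w)]$. If $w$ is bounded, they can be chosen to vanish outside a fixed set $\{u\le T\}$.*

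*Proof.* (a) Pass to a subsequence realizing the limit inferior. Since $v_N\Lambda_N\le\Lambda_N$, a further subsequence converges on every $[0,T]\times\mathcal Y$ to $v\Lambda$ for some selection $v$. Put $\bar w(y)=\int_0^\infty v(u,y)\,du$. Then $\sigma'=\sigma-\bar w\mathbb P_0$ is nonnegative, and

$$
\lim_N\ (v_N\Lambda_N)(u>T)\ge\sigma'(\mathcal Y)\qquad\forall T .
$$

By monotonicity, $g_N(u_N)\to g(u)$ whenever $u_N\to u$ and $g$ is continuous at $u$. The extended continuous mapping theorem therefore applies to $\min\{g_N^\pm,L\}$ on $[0,T]$. On $\{u>T\}$, use $g_N^+\ge g_N^+(T)$. Letting $L,T\to\infty$ gives

$$
\liminf J_N(v_N)\ge\int[vg^++(1-v)g^-]\,d\Lambda+g(\infty)\sigma'(\mathcal Y).
$$

Fix $y$. If $\bar w\ge1$, then $\int_1^\infty v\,du\ge\bar w-1$, and monotonicity of $g$ gives $\int vg^+du\ge\phi(\bar w)$. If $\bar w<1$, then $\int_0^1(1-v)\,du\ge1-\bar w$, which gives $\int(1-v)g^-du\ge\phi(\bar w)$. Finally, $\sigma'=(w-\bar w)\mathbb P_0+\sigma^\perp$ and $\phi(w)\le\phi(\bar w)+g(\infty)(w-\bar w)$. This proves (a).

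(b) For large $T$, we have $\limsup_N(v_N\Lambda_N)(u>T)\le\sup_NJ_N(v_N)/g(T)$. Together with (4), this gives bounded mass and tightness.

(c) First let $w$ be continuous with values in a compact subinterval of $(\underline u,\overline u)$, and take $v=\mathbf 1\{u\le w(y)\}$. For large $N$, the integrand of $J_N(v)$ is uniformly bounded and vanishes for $u>\max\{2,\sup w\}$. The graph of $w$ is $\Lambda$-null. Hence $\sigma_N(v)\to w\mathbb P_0$ and $J_N(v)\to\mathbb E_0[\phi(w)]$.

A general $w$ lies in $[\underline u,\overline u]$ almost surely. Truncating it to a compact subinterval containing $1$ does not increase $\phi(w)$, and $\phi$ is Lipschitz on that subinterval. Thus there are functions $w_j$ of the first kind with $w_j\to w$ in $L^1(\mathbb P_0)$ and $\limsup\mathbb E_0[\phi(w_j)]\le\mathbb E_0[\phi(w)]$. They can be taken uniformly bounded if $w$ is bounded.

Fix $\underline u<t_-<t<t_+<\overline u$. To obtain mass exactly $t$, mix the selection for $w_j$ with $\mathbf 1\{u\le t_-\}$ or $\mathbf 1\{u\le t_+\}$. As $N\to\infty$, the mixing weight has limit superior $O(|\mathbb E_0[w_j]-t|)$. Since $\sigma_N$ and $J_N$ are affine, a diagonal choice of $j$ proves (c). ∎

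We also use a standard criterion for deterministic sets.

**(H)** Suppose that every point of $\mathcal D$ is a limit of points $\mu_N\in\mathcal C_N$, and that every sequence $\mu_j\in\mathcal C_{N_j}$ with $N_j\to\infty$ has a cluster point in $\mathcal D$. Then $\mathcal D$ is compact and $\mathcal C_N\to\mathcal D$ in Hausdorff distance.

### A.2. Proofs of Section 3

Take $\theta_N=\varepsilon_N$. Consider a sample path and a subsequence along which (4) holds, $\Delta_N>0$, and no $\hat x_i$ equals $x_0$. By (4), the order statistics satisfy $U_{(\lceil N\varepsilon_Nu\rceil)}/\varepsilon_N\to u$, so that

$$
\hat q(\varepsilon_Nu)=q\big(\varepsilon_N(u+o(1))\big)\qquad\forall u>0. \tag{5}
$$

Define

$$
g_N(u)=\frac{\varepsilon_N}{\Delta_N}\big(q(\varepsilon_Nu)-\hat q(\varepsilon_N)\big),
$$

with $g_N=\infty$ for $u\ge1/\varepsilon_N$. By (5), these functions change sign at points tending to $1$. By Helly's theorem, every subsequence has a further subsequence along which $g_N$ converges pointwise to a profile $g$. Put

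$$
\mathcal D_g=\{w\mathbb P_0:\ \mathbb E_0[w]=1,\ \mathbb E_0[\phi(w)]\le1\}.
$$

**Proposition A.3 (Subsequential limits).** *Along such a subsequence, the following hold.*

*(i) If $g$ is regular, every element of $\mathcal D_g$ is a limit of elements of $\mathcal C_N$.*

*(ii) If $g\not\equiv0$, every cluster point $\mu$ of a sequence $\mu_N\in\mathcal C_N$ satisfies $I(\mu)\le1$.*

*(iii) If $g$ is regular and $g(\infty)=\infty$, then $\mathcal C_N\to\mathcal D_g$.*

*(iv) If $g$ is not regular, then $\mathcal C_N\to\{\mathbb P_0\}$.*

*Proof.* We have $N\rho_{\min}(\varepsilon_N)=N\varepsilon_N\hat q(\varepsilon_N)-\sum_i(\hat q(\varepsilon_N)-\kappa_i)^+$. Hence every selection with $\sum_iv_i=N\varepsilon_N$ satisfies

$$
\frac1N\sum_iv_i\kappa_i=\rho_{\min}(\varepsilon_N)+\Delta_NJ_N(v). \tag{6}
$$

If also $J_N(v)\le1$, moving the fraction $v_i$ of sample $i$ to $(x_0,\hat y_i)$ shows that $\sigma_N(v)\in\mathcal C_N$.

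Conversely, let $\mu\in\mathcal C_N$. Disintegrate a feasible transport plan as in [14, Proposition A.5]. This gives fractions $v_i$ and distributions $\mu^i$ with

$$
\mu=\frac{\sum_iv_i\mu^i}{\sum_iv_i},\qquad \sum_iv_i\ge N\varepsilon_N,\qquad \sum_iv_i\big(\kappa_i+\mathbb E_{\mu^i}\|Y-\hat y_i\|_2^2\big)\le N\rho_N .
$$

Scaling $v$ down, we may assume $\sum_iv_i=N\varepsilon_N$. With $W_2$ the type-2 Wasserstein distance, (6) gives

$$
J_N(v)\le1,\qquad W_2^2(\mu,\sigma_N(v))\le\Delta_N/\varepsilon_N . \tag{7}
$$

For (i), apply Lemma A.2(c) to $(1-\delta)w+\delta$, whose cost is at most $1-\delta$, and let $\delta\downarrow0$.

If $g\not\equiv0$, then $\Delta_N/\varepsilon_N\to0$, because $q(\varepsilon_Nu)-\hat q(\varepsilon_N)\to0$ for each $u$. Part (ii) now follows from (7) and Lemma A.2(a). Part (iii) follows from (i), (ii), Lemma A.2(b) and (H).

For (iv), either $g=\infty$ on $(1,\infty)$ or $g=-\infty$ on $(0,1)$. Let $v_N$ satisfy (7), and fix $\delta>0$. In the first case $(v_N\Lambda_N)(u>1+\delta)\to0$. In the second, $((1-v_N)\Lambda_N)(u\le1-\delta)\to0$. Since $v_N\Lambda_N$ has mass one, its total variation distance from $\mathbf 1\{u\le1\}\Lambda_N$ tends to zero in either case. Now use (4) and (7). ∎

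*Proof of Proposition 3.3.* The displayed quantity is $g_N(1+\delta)-g_N(1-\delta)$. On a sample path, it diverges for every $\delta$ exactly when no subsequential profile is regular. If none is regular, Proposition A.3(iv) gives convergence to $\{\mathbb P_0\}$. If one is regular, $\mathcal D_g$ contains a nonconstant density close to $1$, and Proposition A.3(i) rules out this convergence. The subsequence criterion, applied with rational $\delta$, completes the proof. ∎

*Proof of Corollary 3.4.* By (5), $\hat q(\varepsilon_Nu)/q(\varepsilon_N)\to u^s$. Bounded convergence gives

$$
\rho_{\min}(u\varepsilon_N)\sim\varepsilon_Nq(\varepsilon_N)\,\frac{u^{1+s}}{1+s}. \tag{8}
$$

Hence $g(u)=(1+s)(u^s-1)/(a-1)$. For $\mathbb E_0[w]=1$, this gives $\mathbb E_0[\phi(w)]=(\mathbb E_0[w^{1+s}]-1)/(a-1)$. The first claim follows from Proposition A.3(iii), and the second from (8) and Proposition 3.3. ∎

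The necessity argument uses one more elementary fact.

**Lemma A.4 (Increments).** *Fix $\lambda>1$ and let $A_\lambda(t)=q(\lambda t)-q(t)$. Suppose that $A_\lambda(t)>0$ for small $t$ and that $A_\lambda(t/\lambda)/A_\lambda(t)\to\omega\in[0,\infty]$. Then $\omega\le1$ and $q(t)/q(\lambda t)\to\omega$.*

*Proof.* Since $q(0+)=0$, we have $q(t)=\sum_{j\ge1}A_\lambda(t\lambda^{-j})$. Convergence of this series forces $\omega\le1$. Moreover, $q(t)/A_\lambda(t)\to\sum_{j\ge1}\omega^j$, by dominated convergence if $\omega<1$ and by Fatou's lemma if $\omega=1$. Now use $q(\lambda t)=q(t)+A_\lambda(t)$. ∎

In particular, index $0$ implies $q(2t)/q(t)\to1$. The index is therefore unique when it exists.

*Proof of Theorem 3.2.* **Sufficiency and part (ii).** Rényi balls with $0<R<\infty$ are nondegenerate because $\mathbb P_0$ is atomless, so it suffices to prove (ii). Under rule (2),

$$
\frac{\Delta_N}{\varepsilon_N}=\int_0^1\big[\hat q(e^R\varepsilon_Nu)-\hat q(\varepsilon_Nu)\big]\,du . \tag{9}
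$$

*Case $0<s<\infty$.* By (8), $\rho_N/\rho_{\min}(\varepsilon_N)\to e^{sR}$, and Corollary 3.4 applies.

*Case $s=0$.* For small $t$ we have $A_2(t/2)\le\sqrt2A_2(t)$. Summing over dyadic scales gives

$$
q(t)-q(tu)\le CA_2(t)u^{-1/2},\qquad 0<u\le1 .
$$

By Daniels' identity [4], for $c\in(0,1)$ the event $\{U_{(i)}\ge ci/N\text{ for all }i\}$ has probability $1-c$. On this event, the integrand of (9), divided by $A_2(\varepsilon_N)$, lies between $0$ and

$$
\frac{\hat q(e^R\varepsilon_N)-q(\varepsilon_N)}{A_2(\varepsilon_N)}+C(cu)^{-1/2}.
$$

By (5), the first term converges, and the normalized integrand tends pointwise to $R/\log2$. Apply dominated convergence and then let $c\downarrow0$. This gives $\Delta_N/(\varepsilon_NA_2(\varepsilon_N))\to R/\log2$ in probability. Thus $g(u)=R^{-1}\log u$ and $\phi(w)=R^{-1}(w\log w-w+1)$. Proposition A.3(iii) gives the limit $\mathcal R(1,R)$.

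*Case $s=\infty$.* For $1<u'<e^R$, equation (9) gives

$$
(1-u'e^{-R})\,\hat q(\varepsilon_Nu')-\hat q(\varepsilon_N)\le\frac{\Delta_N}{\varepsilon_N}\le\hat q(e^R\varepsilon_N).
$$

By (5) and rapid variation, $\varepsilon_Nq(\varepsilon_Nu)/\Delta_N$ tends to $0$ for $u<e^R$ and to $\infty$ for $u>e^R$. Hence $g=0$ on $(0,e^R)$ and $g=\infty$ on $(e^R,\infty)$. Proposition A.3(iii) gives the limit $\mathcal R(\infty,R)$.

**Necessity and part (i).** Suppose that some radius rule has a nondegenerate limit $\mathcal C$. Let $\mathcal D=\{\mu\in\mathcal C:\mu\ll\mathbb P_0\}$.

*Step 1: every sequence of scales has a profile describing $\mathcal D$.* Let $t_j\downarrow0$, and let $N_j$ be the last $N$ with $\varepsilon_N\ge t_j$. Then $N_j\to\infty$ and $\varepsilon_{N_j}/t_j\to1$. Pass to a subsequence and fix a sample path along which $\mathcal C_{N_j}\to\mathcal C$ and Proposition A.3 applies with some profile $g$.

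By nondegeneracy and parts (iv) and (i) of that proposition, $g$ is regular and not identically zero. Parts (i) and (ii) then give $\mathcal D_g=\mathcal D$. Moreover, by monotonicity there are numbers $c_j>0$ and $b_j$ such that

$$
c_j\big(q(t_ju)-b_j\big)\to g(u)\quad\text{at every continuity point of }g. \tag{10}
$$

Let $\mathcal G$ be the family of all profiles obtained in this way.

*Step 2: the interval $(\underline u,\overline u)$ is the same for all $g\in\mathcal G$.* Every density in $\mathcal D$ takes values in $[\underline u,\overline u]$. Conversely, since $\mathbb P_0$ is atomless, every mean-one distribution on $[0,\infty)$ is the distribution of some density $w$. Given $u\in(\underline u,\overline u)$, put a small mass at $u$, a balancing small mass at a point of the interval on the other side of $1$, and the remaining mass at $1$. The resulting density belongs to $\mathcal D$. Thus $\mathcal D$ determines both endpoints.

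*Step 3: finite endpoints.* Suppose that $\underline u>0$. Choose $\lambda>1$ with $\lambda^{3/2}\underline u<\overline u$, and let $u=\lambda^{-1/2}\underline u$. By (10), $c_jA_\lambda(t_ju)\to\infty$ while $c_jA_\lambda(\lambda t_ju)$ stays bounded. This holds along a subsequence of every sequence $t_j\downarrow0$. The hypotheses of Lemma A.4 then hold with $\omega=\infty$, which is impossible. Hence $\underline u=0$.

Suppose that $\overline u<\infty$. For any $\lambda>1$, let $u=\lambda^{-1/2}\overline u$. Then $c_jA_\lambda(t_ju)\to\infty$ while $c_jA_\lambda(t_ju/\lambda)$ stays bounded. Lemma A.4 applies with $\omega=0$, so $x_0$ has index $\infty$. For $u_1<u_2<u_3<\overline u$, it follows that

$$
c_j\big(q(t_ju_2)-q(t_ju_1)\big)=o\Big(c_j\big(q(t_ju_3)-q(t_ju_2)\big)\Big)=o(1).
$$

Thus $g$ is constant, and hence zero, on $(0,\overline u)$. Proposition A.3(iii) gives $\mathcal C=\mathcal R(\infty,\log\overline u)$.

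It remains to treat the case in which all profiles in $\mathcal G$ are finite on $(0,\infty)$.

*Step 4: the single set $\mathcal D$ determines the profile up to a constant.* Consider mean-one distributions $\pi$ with compact support in $(0,\infty)$, and write $\pi(\phi)=\int\phi\,d\pi$. Whether $\pi(\phi)\le1$ is determined by $\mathcal D$. If $\pi(\phi)>1$, its value is also determined by $\mathcal D$, because

$$
1/\pi(\phi)=\max\{\delta\in[0,1]:\ (\delta\pi+(1-\delta)\delta_1)(\phi)\le1\}.
$$

Some $\pi_*$ satisfies $\pi_*(\phi)>1$. Otherwise, the closed set $\mathcal C$ would contain all densities bounded away from $0$ and $\infty$, and hence all $\mu\ll\mathbb P_0$. For any $\pi$ and small $\delta>0$, the mixture $(1-\delta)\pi_*+\delta\pi$ also has value above $1$. Therefore $\mathcal D$ determines $\pi(\phi)$ for every $\pi$.

Let $\phi$ and $\tilde\phi$ come from two profiles in $\mathcal G$. Testing with two-point distributions shows that $(\phi(w)-\tilde\phi(w))/(w-1)$ is constant for $w\ne1$. The two profiles thus differ by a constant at their continuity points.

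*Step 5: convergence of types.* Fix $g\in\mathcal G$. It is nonconstant because $\pi_*(\phi)>1$. Choose continuity points $u_1<u_2$ with $g(u_1)<g(u_2)$. By (10) and Step 4, the full limit

$$
G_t(u):=\frac{q(tu)-q(tu_1)}{q(tu_2)-q(tu_1)}\ \xrightarrow[t\downarrow0]{}\ G(u):=\frac{g(u)-g(u_1)}{g(u_2)-g(u_1)}
$$

exists at every continuity point of $g$. Let $t\downarrow0$ in the identity

$$
G_t(\lambda u)=G_t(\lambda u_1)+\big[G_t(\lambda u_2)-G_t(\lambda u_1)\big]G_{\lambda t}(u).
$$

For all but countably many $\lambda>0$, the nonzero Stieltjes measure $\nu=dG$ then satisfies $\nu(\lambda\,\cdot)=c(\lambda)\nu$ for some constant $c(\lambda)$. Testing against continuous functions of compact support extends this to all $\lambda>0$ and shows that $c$ is continuous. It is also positive and multiplicative, so $c(\lambda)=\lambda^s$ for some $s\in\mathbb R$.

The measure $u^{-s}\nu(du)$ is therefore dilation invariant, and so is a multiple of $du/u$. Since $g$ changes sign at $1$,

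$$
g(u)=C\int_1^uz^{s-1}dz\qquad\text{for some }C>0 .
$$

Lemma A.4 now applies with $\omega=\lambda^{-s}$, which forces $s\ge0$. If $s>0$, that lemma shows that $x_0$ has index $s$. If $s=0$, the convergence $G_t\to G$ gives index $0$.

In both cases $g(\infty)=\infty$, so $\mathcal C=\mathcal D_g$. The constraint defining $\mathcal D_g$ is $\mathbb E_0[w^{1+s}]\le1+s(1+s)/C$ if $s>0$, and $\mathbb E_0[w\log w]\le1/C$ if $s=0$. This is a Rényi ball of order $1+s$. ∎

*Proof of Theorem 3.5.* We use Marstrand's theorem [11, Theorem 14.10]. It states that if $d>0$ and a Radon measure $\nu$ on $\mathbb R^n$ satisfies $\lim_{h\downarrow0}h^{-d}\nu(B(z,h))\in(0,\infty)$ on a set of positive $\nu$-measure, then $d$ is an integer.

Write $M(x,h)=\mathbb P_X(B(x,h))$, so that $M(x_0,h)=F(h^p)$. If $x_0$ has index $s$, then $q(2t)/q(t)\to2^s$. Hence $\log q(t)/\log t\to s$, and $\log M(x_0,h)/\log h\to d:=p/s$.

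Differentiating Lebesgue measure with respect to $\mathbb P_X$ gives $\liminf_{h\downarrow0}h^{-n}M(x,h)>0$ for $\mathbb P_X$-almost every $x$. Thus $d\le n$ almost everywhere, which also excludes $s=0$. It remains to prove integrality when $0<d<\infty$.

In that case, inversion of regular variation [1, Theorem 1.5.12] gives, with $h_j=2^{-j}$,

$$
M(x,\lambda h_j)/M(x,h_j)\to\lambda^{d(x)}\qquad\text{for all rational }\lambda>0 \tag{11}
$$

at $x=x_0$. Let $E$ be the Borel set on which (11) holds with some $d(x)\in(0,\infty)$. By the theorems of Egorov and Lusin, $E$ is covered, up to a null set, by countably many compact subsets $K$ on which $d(\cdot)$ is continuous and (11) is uniform for each rational $\lambda$. Almost every $x\in K$ is a $\mathbb P_X$-density point of $K$. Fix such a point and put $d=d(x)$.

By (11), a subsequence of the measures $\nu_j=\mathbb P_X(x+h_j\,\cdot)/M(x,h_j)$ converges vaguely to a nonzero Radon measure $\nu$. Let $z\in\operatorname{supp}\nu$. Since $x$ is a density point, the $\nu_j$-mass of any bounded set outside $(K-x)/h_j$ tends to zero. Hence there are $z_j\to z$ with $x+h_jz_j\in K$. Uniformity on $K$ gives

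$$
\nu_j(B(z_j,\lambda))/\nu_j(B(z_j,1))\to\lambda^d .
$$

For large $\lambda$, the ball $B(z_j,\lambda)$ eventually lies between the balls $B(0,\lambda\pm(\|z\|_2+1))$. Their $\nu_j$-masses tend to $(\lambda\pm(\|z\|_2+1))^d$. Letting $\lambda\to\infty$ shows that $\nu_j(B(z_j,1))\to1$.

Consequently, $\nu(B(z,\lambda))=\lambda^d$ for all $z\in\operatorname{supp}\nu$ and all $\lambda>0$. By Marstrand's theorem, $d$ is an integer. ∎

### A.3. Proofs of Section 4

*Proof of Theorem 4.1.* Work along a sample path on which (4) and the assumed limits hold. Set

$$
g_N(u)=\frac{\theta_N}{\rho_N}\operatorname{sgn}\big(q(\theta_Nu)-\gamma_N\big)\,\big|q(\theta_Nu)^{1/p}-\gamma_N^{1/p}\big|^p .
$$

For $u>1$ we have $q(\theta_N)\le\gamma_N<q(\theta_Nu)$. Hence $g_N$ changes sign at $1$, and regular variation gives $\gamma_N\sim q(\theta_N)$. Thus $g_N\to g=\psi'/\bar\rho$, with $\phi=\psi/\bar\rho$ and $g(\infty)=\infty$.

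The infimal cost of moving $\hat x_i$ across the boundary of $\mathcal N_{\gamma_N}$ is $|\kappa_i^{1/p}-\gamma_N^{1/p}|^p$. Therefore $\rho_NJ_N(v)$ is the infimal covariate cost of placing exactly the fractions $v_i$ on the fiber.

Each $\mu_N\in\mathcal C_N$ thus has a selection $v_N$ whose mass $t_N=\sigma_N(v_N)(\mathcal Y)$ is positive and satisfies

$$
t_N\ge\frac{\varepsilon_N}{\theta_N},\qquad J_N(v_N)\le1,\qquad W_2^2\Big(\mu_N,\frac{\sigma_N(v_N)}{t_N}\Big)\le\frac{\rho_N}{\theta_Nt_N}.
$$

By Lemma A.2(a) and (b), a subsequence of $\sigma_N(v_N)$ converges to some $\tilde w\mathbb P_0$ with $\mathbb E_0[\psi(\tilde w)]\le\bar\rho$ and $t=\mathbb E_0[\tilde w]\ge\bar\varepsilon$. We have $t>0$, since either $\bar\varepsilon>0$ or $\psi(0)>\bar\rho$. As $\rho_N/\theta_N\to0$, the same subsequence of $\mu_N$ converges to $(\tilde w/t)\mathbb P_0$, which lies in the claimed set.

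Conversely, let $w$ and $t$ satisfy the constraints of the claimed set. Choose $t'>\max\{1,\bar\varepsilon\}$ with $\psi(t')<\bar\rho$. For $\delta\in(0,1)$, the function $(1-\delta)tw+\delta t'$ has mass above $\bar\varepsilon$ and cost strictly below $1$. The selections from Lemma A.2(c) are therefore feasible for large $N$. Letting $\delta\downarrow0$ shows that $w\mathbb P_0$ is a limit of elements of $\mathcal C_N$. Criterion (H) completes the proof. ∎

### A.4. Proofs of Section 5

*Proof of Theorem 5.1.* Let $\mathcal C$ be the limit in Corollary 3.4. Let $V_N(\alpha,\beta)$ and $V(\alpha,\beta)$ be the suprema of $\mathbb E_\mu[\ell]$ over $\mathcal C_N$ and $\mathcal C$. Both losses satisfy

$$
\ell(y,\alpha,\beta)\ge c_1|\beta|-c_2(1+\|y\|_2) \tag{12}
$$

for constants $c_1,c_2>0$. For bounded $\beta$, they also satisfy $|\ell|\le C(1+\|y\|_2^k)$.

Under either moment hypothesis, the tail of $\|Y\|_2$ under $\mathbb P_0$ is dominated by that of $Z$. Lemma A.1 and truncation give

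$$
\int_{u\le T}\|y\|_2\,d\Lambda_N\to T\,\mathbb E_0\|Y\|_2\quad\text{in probability.} \tag{13}
$$

The nearest-neighbor selection that attains $\rho_{\min}$ is feasible, and it vanishes on $\{u>2\}$ with probability tending to one. By (12) and (13),

$$
V_N(\alpha,\beta)\ge c_1|\beta|-c_2\Big(1+\int_{u\le2}\|y\|_2\,d\Lambda_N\Big)=c_1|\beta|-O_{\mathbb P}(1) \tag{14}
$$

on that event. The function $V$ is likewise coercive in $\beta$, since $\mathbb P_0\in\mathcal C$.

*Part (i).* We first establish uniform integrability. Let $f_L(y)=\|y\|_2^k\mathbf 1\{\|y\|_2>L\}$. There is $c_3>0$ with $q(t)\ge c_3t^s$ on $(0,1)$. By (8), every selection in (7) satisfies

$$
\int vu^s\,d\Lambda_N\le K_N:=\frac{\rho_N}{c_3\varepsilon_N^{1+s}}=O_{\mathbb P}(1).
$$

For any $\lambda>0$, it follows that

$$
\int vf_L\,d\Lambda_N\le\lambda K_N+\int(f_L-\lambda u^s)^+\,d\Lambda_N . \tag{15}
$$

The last term does not depend on $v$. Its expectation is $\varepsilon_N^{-1}\mathbb E(f_L(Y)-\lambda(U/\varepsilon_N)^s)^+$. The event $\{S\le z_0\}$ contributes at most

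$$
\int_0^\infty\mathbb E\big(Z^k\mathbf 1\{Z>L\}-\lambda u^s\big)^+du\le\lambda^{-1/s}\,\mathbb E\big[Z^{kr_*}\mathbf 1\{Z>L\}\big].
$$

On $\{S>z_0\}$ we have $U\ge F(z_0)$. With $b_N=\lambda(F(z_0)/\varepsilon_N)^s\to\infty$, this event contributes at most

$$
\varepsilon_N^{-1}\mathbb E(\|Y\|_2^k-b_N)^+\le\frac{\mathbb E\big[\|Y\|_2^{kr_*}\mathbf 1\{\|Y\|_2^k>b_N\}\big]}{\lambda^{1/s}F(z_0)}\to0 .
$$

For $L\ge1$, we have $f_{2L}(y')\le4f_L(y)+4\|y'-y\|_2^2$. Combine this with (7), (15) and $\Delta_N/\varepsilon_N\to0$. Choosing first $\lambda$ small and then $L$ large yields

$$
\lim_{L\to\infty}\limsup_{N\to\infty}\ \mathbb P\Big(\sup_{\mu\in\mathcal C_N}\mathbb E_\mu[f_L]>\delta\Big)=0\qquad\forall\delta>0 .
$$

By Hölder's inequality, we also have $\sup_{\mu\in\mathcal C}\mathbb E_\mu[f_L]\le a^{1/r}\|f_L\|_{L^{r_*}(\mathbb P_0)}\to0$.

After multiplication by a Lipschitz cutoff in $y$, the losses are bounded and Lipschitz, uniformly over compact sets of $(\alpha,\beta)$. Corollary 3.4 and the two tail bounds thus give $V_N\to V$ uniformly on such sets, in probability. They also show that $V$ is continuous. Together with (14), this gives convergence of the optimal values and of the minimizers.

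Finally, the duality formula for Rényi balls [6, Lemma 1] states that, for $\ell\in L^{r_*}(\mathbb P_0)$,

$$
\sup\{\mathbb E_0[w\ell]:w\ge0,\ \mathbb E_0[w]=1,\ \mathbb E_0[w^r]\le a\}=\inf_\zeta\ \zeta+a^{1/r}\|(\ell-\zeta)^+\|_{L^{r_*}(\mathbb P_0)} .
$$

This identifies the limit with (3).

*Part (ii).* Pass to a subsequence and a sample path along which (4) holds and (13) holds for all integers $T$. Then $\|y\|_2$ is uniformly integrable under the restrictions of $\Lambda_N$ to each $\{u\le T\}$. Suppose that $V_N(\alpha_N,\beta_N)$ is bounded above along a further subsequence. By (14), we may assume that $(\alpha_N,\beta_N)\to(\alpha,\beta)$.

Let $w$ be a bounded density with $\mathbb E_0[w^r]<a$. Lemma A.2(c) gives elements of $\mathcal C_N$ that converge to $w\mathbb P_0$ and come from selections supported in a fixed set $\{u\le T\}$. Their first moments also converge. By (12) and the joint continuity of $\ell$,

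$$
\liminf V_N(\alpha_N,\beta_N)\ge\mathbb E_0[w\,\ell(Y,\alpha,\beta)].
$$

Fix $\delta\in(0,1)$ with $(1+2\delta)^r<a$. Let $f\ge0$ be bounded, vanish where $\ell\le0$, and satisfy $\|f\|_{L^r(\mathbb P_0)}\le1$. Then $w=1+\delta(f-\mathbb E_0[f])$ is admissible, and

$$
\mathbb E_0[w\ell]\ge\delta\,\mathbb E_0[f\ell^+]-\mathbb E_0|\ell| .
$$

The hypotheses give $\ell\in L^1(\mathbb P_0)$ and $\ell^+\notin L^{r_*}(\mathbb P_0)$. By the converse of Hölder's inequality, the right-hand side is unbounded over such $f$. This contradiction proves that the optimal value diverges. ∎
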